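# Which Convex Sets Come from Differences of Maximal Monotone Graphs?

Claude

*Autonomous unpublished manuscript*

For maximal monotone operators $S,T$ on a reflexive Banach space $X$, Zălinescu [18, Th. 3] proved that the strong relative interior of $\Delta:=\operatorname{gph}S-\operatorname{gph}(-T)$ is convex. Yao [16] then showed that it can be computed from arbitrary representatives of $S$ and $T$. We determine exactly which sets occur. For reflexive $X$, a nonempty set is the strong relative interior (respectively, the closure) of some $\Delta$ if and only if it is convex, it is relatively open (respectively, closed), and the duality product vanishes on its barrier cone. Every such set is even equal to some $\Delta$ (Theorem 5). We also treat operators of type (D) on an arbitrary Banach space. For these, $\Delta$ is always dense in the corresponding difference of the domains of the representatives. It is residual in the core of that difference, for all such pairs, precisely when $X$ has the Radon–Nikodým property (Theorems 8 and 9).

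Let $X$ be a real Banach space, not assumed reflexive unless we say so, and let $Z:=X\times X^*$. On $X^{**}\times X^*\supset Z$ we use the norm $(\|x^{**}\|^2+\|x^*\|^2)^{1/2}$ and put
$$c(x^{**},x^*):=\langle x^{**},x^*\rangle,\qquad [v,w]:=c(v+w)-c(v)-c(w),\qquad j:=\tfrac12\|\cdot\|^2 .$$
The symmetric bilinear form $[\cdot,\cdot]$ identifies $Z^*$ isometrically with $X^{**}\times X^*$. Conjugates, subdifferentials and annihilators on $Z$ refer to this identification. Thus $|[v,w]|\le\|v\|\|w\|$, $|c|\le j$ and $j^*=j$. A linear subspace $N$ is *skew* if $c=0$ on $N$. The *barrier cone* of $A\subset Z$ is
$$\operatorname{bar}A:=\{w\in Z^*\mid \sup\nolimits_{z\in A}[z,w]<\infty\}.$$
The strong relative interior ${}^{ic}A$ is the relative algebraic interior of $A$ if $\operatorname{aff}A$ is closed, and is empty otherwise. We call $A$ *relatively open* if $\operatorname{aff}A$ is closed and $A$ is open in it. Closures are taken in norm. The symbols $\iota_A$, $\sigma_A$ and $\square$ denote the indicator function, the support function and infimal convolution.

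Let $\mathfrak M(X)$ be the set of maximal monotone operators $X\rightrightarrows X^*$. A *representative* of $S\in\mathfrak M(X)$ is a lsc convex function $f\ge c$ on $Z$ with $\{f=c\}=\operatorname{gph}S$. For instance, the lsc convex hull $\psi_S$ of $c+\iota_{\operatorname{gph}S}$ represents $S$, and $j$ represents the duality map $J$.

The operator $S$ is of *type (D)*, written $S\in\mathfrak M_D(X)$, if every $w\in Z^*$ with $c(w-z)\ge0$ for all $z\in\operatorname{gph}S$ is the $\sigma(X^{**},X^*)\times$norm limit of a bounded net in $\operatorname{gph}S$. This class contains the subdifferentials of proper lsc convex functions, and it equals $\mathfrak M(X)$ when $X$ is reflexive. We use two known results.

**(A)** For $S\in\mathfrak M(X)$, type (D) is equivalent to $\inf_{z\in\operatorname{gph}S}c(z-w)\le0$ for all $w\in Z^*$ (see [8]). It is also equivalent to $\inf_{z\in\operatorname{gph}S}(j+c)(z-a)=0$ for all $a\in Z$ (see [14]).

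**(B)** Let $f$ be proper, lsc and convex, with $f\ge c$ on $Z$ and $f^*\ge c$ on $Z^*$. Then $\{f=c\}$ is a maximal monotone graph, and $\operatorname{dist}(z,\{f=c\})^2\le2(f-c)(z)$ for all $z\in Z$ [7, Ths. 3.4, 4.2].

Any representative $f$ of $S$ satisfies $f^*(w)\ge c(w)-\inf_{z\in\operatorname{gph}S}c(z-w)$, with equality for $f=\psi_S$. Hence (B) applies to all representatives of operators of type (D).

For $w=(x^{**},x^*)$ put $\widehat w:=(x^{**},-x^*)$, and put $\widehat g(z):=g(\widehat z)$. Then
$$\widehat g^{\,*}(w)=g^*(-\widehat w).\tag{1}$$
So if $g$ represents $T\in\mathfrak M_D(X)$, then $\widehat g\ge-c$ and $\widehat g^{\,*}\ge-c$. Given $S,T$ with representatives $f,g$, we write
$$P:=\operatorname{gph}S,\quad Q:=\operatorname{gph}(-T),\quad \Delta=\Delta(S,T):=P-Q,\quad \Omega=\Omega(f,g):=\operatorname{dom}f-\operatorname{dom}\widehat g .$$
The set $\Omega$ is convex and contains $\Delta$. A point $(u,u^*)$ lies in $\Delta$ exactly when the inclusion
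$$u^*\in Sx+T(x-u)\tag{2}$$
has a solution $x$. For $a\in Z$, the function $f(\cdot+a)-[\cdot,a]-c(a)$ represents the operator with graph $P-a$, which is of type (D) when $S$ is. We can therefore translate $\Delta$ and $\Omega$ simultaneously.

In this notation, [18, Th. 3] and [16, Th. 2.8] say that
$${}^{ic}\Delta={}^{ic}(\operatorname{co}\Delta)={}^{ic}\Omega\qquad\text{if $X$ is reflexive.}\tag{3}$$

Our first lemma removes both reflexivity and the interiority hypothesis from [18, Cor. 5] and [16, Cor. 2.9], for operators of type (D). In reflexive spaces the convexity of $\operatorname{cl}\Delta$ can also be deduced from Rockafellar's theorem on ranges [13]. Indeed, up to a linear isomorphism, $\Delta$ is the range of the Kuhn–Tucker operator $(x,y^*)\mapsto(Sx+y^*)\times(T^{-1}y^*-x)$; see [4], and see [5] for its range under $3^*$-monotonicity. That operator suggests the change of variables below.

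**Lemma 1.** *If $f,g$ represent $S,T\in\mathfrak M_D(X)$, then $\operatorname{cl}\Delta=\operatorname{cl}\Omega$. In particular, $\operatorname{cl}\Delta$ is convex.*

**Proof.** By translation, it suffices to show that $0\in\Omega$ implies $0\in\operatorname{cl}\Delta$. Take $m_0\in\operatorname{dom}f\cap\operatorname{dom}\widehat g$. For $d,m\in Z$ and $\lambda>0$ set
$$\Phi(d,m):=f(m+d/2)+\widehat g(m-d/2),\qquad \theta(d,m):=\lambda^{-1}j(d)+\lambda j(m).$$
Then $\Phi(d,m)\ge c(m+d/2)-c(m-d/2)=[d,m]$ and $\theta(d,m)\ge|[d,m]|$. Likewise, for $p,q\in Z^*$,
$$\Phi^*(p,q)=f^*(p+q/2)+\widehat g^{\,*}(q/2-p)\ge[p,q],$$
$$\theta^*(-p,-q)=\lambda j(p)+\lambda^{-1}j(q)\ge|[p,q]|.$$
As $\theta$ is continuous, Fenchel duality gives $\inf(\Phi+\theta)\le0$. Choose $d=d_\lambda$ and $m=m_\lambda$ with $(\Phi+\theta)(d,m)\le\lambda$. Then
$$(f-c)(m+d/2)+(\widehat g+c)(m-d/2)=\Phi(d,m)-[d,m]\le\lambda .$$
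Both terms on the left are nonnegative, so (B) gives $\operatorname{dist}(d_\lambda,\Delta)\le2\sqrt{2\lambda}$.

On the other hand, by convexity,
$$\Phi(d,m)+\Phi(0,m_0)\ge2\Phi\Big(\frac d2,\frac{m+m_0}2\Big)\ge\tfrac12[d,m+m_0]\ge-\tfrac12\theta(d,m)-\tfrac12\|d\|\|m_0\|.$$
Since $\Phi(d,m)\le\lambda-\theta(d,m)$, we obtain
$$\frac{\|d_\lambda\|^2}{4\lambda}\le\tfrac12\theta(d,m)\le\lambda+\Phi(0,m_0)+\tfrac12\|d_\lambda\|\|m_0\|.$$
Hence $d_\lambda\to0$ as $\lambda\downarrow0$, and $0\in\operatorname{cl}\Delta$. □

Convexity is not the only restriction on $\operatorname{cl}\Delta$. In the proof of [16, Th. 2.4], Yao observed that $c(w)=0$ when $X$ is reflexive and $w$ is constant on $\Delta$. A one-sided bound is enough.

**Lemma 2.** *Let $f,g$ represent $S,T\in\mathfrak M_D(X)$ and let $w\in\operatorname{bar}\Delta$. Then $c(w)=0$, and*
$$[v,w]\le\sup\nolimits_{z\in\Delta}[z,w]\qquad\forall v\in\operatorname{dom}f^*+\operatorname{dom}\widehat g^{\,*}.\tag{4}$$

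**Proof.** Put $\alpha:=\sup_{\operatorname{dom}f}[\cdot,w]$ and $\beta:=\sup_{\operatorname{dom}\widehat g}[\cdot,-w]$. By Lemma 1, $\alpha+\beta=\sup_\Delta[\cdot,w]$, so both numbers are finite. Take $v_1\in\operatorname{dom}f^*$ and $v_2\in\operatorname{dom}\widehat g^{\,*}$; these domains are nonempty. For $t>0$,
$$c(v_1)+t[v_1,w]+t^2c(w)\le f^*(v_1+tw)\le f^*(v_1)+t\alpha,$$
$$-c(v_2)+t[v_2,w]-t^2c(w)\le\widehat g^{\,*}(v_2-tw)\le\widehat g^{\,*}(v_2)+t\beta.$$
Letting $t\to\infty$, we get first $c(w)=0$, and then $[v_1,w]\le\alpha$ and $[v_2,w]\le\beta$. □

Next we show that ${}^{ic}\Omega$ remains independent of the representatives beyond reflexive spaces. The first step is the duality argument of [18, Lemma 1], carried out in the bidual in the manner of Rocco and Martínez-Legaz [12]. With $B$ the closed unit ball of $Z$, put
$$E_k:=\overline{\operatorname{co}}(P\cap kB)-\overline{\operatorname{co}}(Q\cap kB),\qquad k\in\mathbb N .$$

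**Lemma 3.** *Let $f,g$ represent $S,T\in\mathfrak M_D(X)$. Assume that ${}^{ic}\Omega\neq\emptyset$, and put $V:=\operatorname{aff}\Omega$. Then ${}^{ic}\Omega\subset\bigcup_k\operatorname{cl}E_k$. Moreover, for all representatives $f_1,g_1$ of $S,T$,*
$${}^{ic}\Omega(f_1,g_1)=\operatorname{int}_V(\operatorname{cl}\Delta).$$

**Proof.** Suppose first that $0\in{}^{ic}\Omega$. Since $f+\widehat g\ge0$, the Attouch–Brézis form of Fenchel duality [17, Cor. 2.8.5] gives $w\in Z^*$ with $f^*(w)+\widehat g^{\,*}(-w)\le0$. By (1), this forces $f^*(w)=c(w)$ and $g^*(\widehat w)=c(\widehat w)$. Thus $w$ is monotonically related to $\operatorname{gph}S$, and $\widehat w$ to $\operatorname{gph}T$.

Type (D) provides bounded nets in $P$ and in $Q$ that both converge to $w$. Their difference, indexed by the product set, tends weakly to $0$ in $Z$. By translation and Mazur's theorem, every point of ${}^{ic}\Omega$ therefore lies in some $\operatorname{cl}E_k$.

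The functions $f_1$ and $\widehat{g_1}$ are at most $k^2/2$ on $\overline{\operatorname{co}}(P\cap kB)$ and $\overline{\operatorname{co}}(Q\cap kB)$, respectively. Together with Lemma 1, this gives
$$E_k\subset\Omega(f_1,g_1)\subset\operatorname{cl}\Delta\subset V.$$
Countably many homothetic copies of ${}^{ic}\Omega$ cover $V$. By Baire's theorem, some $\operatorname{cl}E_k$ contains a closed ball of $V$, with centre $b$ and radius $r>0$, say.

Given $y_0\in V-b$ with $\|y_0\|\le r/2$, choose successively $e_n\in E_k$ so that $y_n:=2y_{n-1}-(e_n-b)$ has norm at most $r/2$. Then $b+y_0=\sum_{n\ge1}2^{-n}e_n$. This sum belongs to $E_k$, because $E_k$ is a difference of bounded closed convex sets.

So the convex set $\Omega(f_1,g_1)$ has nonempty interior in $V$. That interior coincides with its strong relative interior, and with the interior in $V$ of its closure $\operatorname{cl}\Delta$. □

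The converse to Lemmas 1 and 2 rests on the following construction. It uses self-conjugate representatives, a notion studied in [10, 15].

**Lemma 4.** *Let $X$ be reflexive, let $N\subset Z$ be a closed skew subspace, and put $M:=N^\perp$. There is $T\in\mathfrak M(X)$ with the following property. For every proper lsc convex function $h$ on $Z$ that is invariant under translations by $M$, some $S\in\mathfrak M(X)$ satisfies*
$$\Delta(S,T)=\operatorname{dom}\partial h .$$

**Proof.** Here $Z^*=Z$, $N\subset M$ and $M^\perp=N$. The invariance of $h$ gives $\operatorname{dom}h^*\subset N$. The function $e:=j\,\square\,h^*$ is finite, convex and continuous, with $e^*=j+h$. By reflexivity, the infimum defining it is attained.

Set $F_h:=h+e$. Since $h(u-n)=h(u)$ for $n\in\operatorname{dom}h^*$, we have
$$F_h(u)=\min\{j(z)+h(z)+h^*(n)\mid z+n=u\}=(e^*\,\square\,h^*)(u).$$
By continuity of $e$, the last expression is $(e+h)^*(u)$. Thus $F_h^*=F_h$, and the Fenchel–Young inequality gives $2F_h(u)\ge[u,u]=2c(u)$. By (B), $F_h$ represents some $S\in\mathfrak M(X)$.

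For $n\in N$ we have $c(n)=0$, so
$$j(z)+h(z)+h^*(n)-c(z+n)=(j-c)(z)+\big(h(z)+h^*(n)-[z,n]\big).$$
Both terms on the right are nonnegative. Consequently
$$P=\{z+n\mid z\in\operatorname{gph}J,\ n\in\partial h(z)\}.\tag{5}$$

Now apply the construction to $\iota_M$. It produces the even, self-conjugate function $G:=\iota_M+\frac12\operatorname{dist}(\cdot,N)^2$. By (1), $\widehat G$ is also self-conjugate, so it represents some $T\in\mathfrak M(X)$. This operator does not depend on $h$, and $Q\subset\operatorname{dom}G=M$.

We have $\partial h(z+m)=\partial h(z)$ for $m\in M$. Hence (5) gives $P-Q\subset\operatorname{dom}\partial h+M=\operatorname{dom}\partial h$.

Conversely, let $n\in\partial h(a)$. Since $\Omega(j,\widehat G)=Z$, (3) gives $\Delta(J,T)=Z$. So $a-n=z-q$ for some $z\in\operatorname{gph}J$ and $q\in Q$. Then $z-a=q-n\in M$, whence $n\in\partial h(z)$. By (5), $z+n\in P$, and so $a=(z+n)-q\in P-Q$. □

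**Theorem 5.** *Let $X$ be reflexive and let $C\subset X\times X^*$ be nonempty. The following are equivalent:*

(i) *$C={}^{ic}\Delta(S,T)$ for some $S,T\in\mathfrak M(X)$;*

(ii) *$C$ is convex and relatively open, and $\langle u,u^*\rangle=0$ for all $(u,u^*)\in\operatorname{bar}C$;*

(iii) *$C$ is convex and relatively open, and $C+N^\perp=C$ for some skew subspace $N\subset Z$;*

(iv) *$C$ is relatively open, and $C=\Delta(S,T)$ for some $S,T\in\mathfrak M(X)$.*

*The four statements are also equivalent when ${}^{ic}\Delta(S,T)$ is replaced by $\operatorname{cl}\Delta(S,T)$ and "relatively open" by "closed".*

**Proof.** We treat the two versions together. The implication (iv)⇒(i) is immediate.

(i)⇒(ii). In the closed case, use Lemmas 1 and 2. In the other case, (3) and Lemma 3 show that $C$ is the interior of the convex set $\operatorname{cl}\Delta$ in its closed affine hull. Hence $C$ is convex, relatively open and dense in $\operatorname{cl}\Delta$. So $\operatorname{bar}C=\operatorname{bar}\Delta$, and Lemma 2 applies.

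(ii)⇒(iii). The set $\operatorname{bar}C$ is a convex cone. For any two of its elements, therefore,
$$[w,w']=c(w+w')-c(w)-c(w')=0.$$
Its linear span $N$ is thus skew. The set $\operatorname{cl}C$ is an intersection of half-spaces with normals in $N$, so it is invariant under translations by $N^\perp$. Its interior relative to its affine hull is then invariant too. In either case, $C$ is one of these two sets.

(iii)⇒(iv). We may assume that $N$ is closed. If $C$ is closed, apply Lemma 4 to $h=\iota_C$.

If $C$ is relatively open, fix $a\in C$ and let $\mu$ be the gauge of $C-a$ on the closed subspace $\operatorname{aff}C-a$. It is continuous and sublinear, and $C-a=\{\mu<1\}$. Since $N^\perp\subset C-a$, the gauge vanishes on $N^\perp$ and is therefore invariant under $N^\perp$. Define
$$h(z):=\frac1{1-\mu(z-a)}\quad(z\in C),\qquad h(z):=+\infty\quad(z\notin C).$$
This function is convex, lsc and $N^\perp$-invariant. It is continuous on $C$ relative to $\operatorname{aff}C$, so the Hahn–Banach theorem gives $\operatorname{dom}\partial h=C$. Lemma 4 completes the proof. □

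In finite dimensions the answer can be written in coordinates.

**Corollary 6.** *Let $X=\mathbb R^n$. The relative interiors (respectively, closures) of the sets $\Delta(S,T)$, with $S,T\in\mathfrak M(X)$, are exactly the nonempty relatively open (respectively, closed) convex sets that are invariant under translations by*
$$L_O:=\{(y+Oy,\ y-Oy)\mid y\in\mathbb R^n\}$$
*for some orthogonal matrix $O$.*

**Proof.** In the coordinates $(x,x^*)=(y+y',y-y')$ we have $c=|y|^2-|y'|^2$. A skew subspace $N$ is therefore the graph of a linear isometry $y\mapsto y'$ defined on a subspace of $\mathbb R^n$. Extending the isometry gives $N\subset L_O$ for some $O$.

Each $L_O$ is skew and has dimension $n$, so $L_O=L_O^\perp$. Hence $N\subset L_O$ implies $L_O\subset N^\perp$. Now use statement (iii) of Theorem 5, taking $N=L_O$ for the converse. □

Thus the relative interior of $\Delta\subset\mathbb R^{2n}$ is always a union of parallel $n$-dimensional affine subspaces. For $n=1$, only the sets $I\times\mathbb R$ and $\mathbb R\times I$ occur, where $I$ is a point or an open interval.

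We return to general Banach spaces. Some hypothesis on the operators is needed in Lemma 1. Boţ [2, Prop. 4] exhibits $S\in\mathfrak M(X)$ with $\operatorname{cl}(\operatorname{dom}S)$ nonconvex, and $\Delta=\operatorname{dom}S\times X^*$ when $\operatorname{gph}T=\{0\}\times X^*$. In fact type (D) is the exact hypothesis. The following is a convexity counterpart of the dense range criterion in [9].

**Corollary 7.** *An operator $S\in\mathfrak M(X)$ is of type (D) if and only if $\operatorname{cl}\Delta(S,T)$ is convex for every $T\in\mathfrak M_D(X)$.*

**Proof.** Necessity is Lemma 1. For sufficiency we may assume $\dim X\ge2$. Type (D) is unaffected by equivalent renorming, so we may also assume $X=\mathbb Re\oplus_1Y$ and $X^*=\mathbb Re^*\oplus_\infty Y^*$.

Then $Je=e^*+B_{Y^*}$. Also $y^*\pm e^*\in Jy$ whenever $y\in Y$ and $y^*\in Y^*$ are unit vectors with $\langle y,y^*\rangle=1$. The span of $\operatorname{gph}J$ therefore contains $\{0\}\times X^*$, and it equals $Z$ because $\operatorname{dom}J=X$. As $\operatorname{gph}J$ is stable under multiplication by real scalars, its convex hull equals its span. Hence $\operatorname{co}\Delta(S,J)=Z$, and the hypothesis makes $\Delta(S,J)$ dense.

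Given $a\in Z$, take $z_n\in P$ and $z_n'\in\operatorname{gph}(-J)$ with $z_n-z_n'\to a$. The sequence $b_n:=z_n-z_n'-z_1$ is bounded, and
$$0\le c(z_n-z_1)=c(z_n'+b_n)\le-j(z_n')+\|z_n'\|\|b_n\|+j(b_n).$$
So $(z_n')$ is bounded. Since $(j+c)(z_n')=0$, it follows that $(j+c)(z_n-a)\to0$. Now apply (A). □

Even for subdifferentials, (3) fails in every nonreflexive space, because the interior of the range can be nonconvex there [1]. A generic form survives under a dentability assumption. Recall that a *slice* of $A\subset X$ is a nonempty set $\{x\in A\mid\langle x,e^*\rangle>\alpha\}$. The space $X$ has the Radon–Nikodým property exactly when all its nonempty bounded subsets have slices of arbitrarily small diameter [3].

For a subdifferential $S$ on such a space and $T=0$, the next result is essentially Collier's theorem [6]. The slicing step adapts Kenderov's proof of the generic continuity of monotone operators (see [11, Ch. 2]). Nothing is assumed about $X^*$.

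**Theorem 8.** *Let $f,g$ represent $S,T\in\mathfrak M_D(X)$. Suppose that every nonempty bounded subset of $\operatorname{dom}S$ has slices of arbitrarily small diameter. Then $U:=\operatorname{core}\Omega$ is open, and (2) has exactly one solution $x$ for every $(u,u^*)$ in a dense $G_\delta$ subset of $U$. Moreover,*
$$U\subset\tfrac12(\Delta+\Delta)\qquad\text{and}\qquad\operatorname{core}(\operatorname{co}\Delta)=\operatorname{core}\Omega .$$

**Proof.** We may assume $U\neq\emptyset$. By Lemma 3, $U=\operatorname{int}(\operatorname{cl}\Delta)$. Let $\pi:Z\to X$ be the projection and put $R(d):=P\cap(Q+d)$. Then $\pi R(u,u^*)$ is the solution set of (2).

Let $z\in R(d)$ and $z_0\in R(d_0)$. Monotonicity of $S$ and $T$ gives $c(z-z_0)\ge0\ge c\big((z-z_0)-(d-d_0)\big)$. Therefore
$$[d-d_0,z-z_0]\ge c(d-d_0).\tag{6}$$

We claim that, for each $\varepsilon>0$, every nonempty open $W\subset U$ contains a nonempty open $W'$ such that
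$$R(W')\text{ is bounded}\qquad\text{and}\qquad\operatorname{diam}\pi R(W')<\varepsilon.\tag{7}$$

By Lemma 3 and Baire's theorem, some $W\cap\operatorname{cl}E_k$ contains an open ball with centre $a$ and radius $2r$. Let $W_0$ be the concentric open ball of radius $r$, and put $\rho:=2k+\|a\|+r$. Take $d\in W_0$ and $z\in R(d)$. If $d_1=z_1-z_1'$ with $z_1\in P\cap kB$ and $z_1'\in Q\cap kB$, then (6) yields
$$[d_1-d,z]\le[d_1-d,z_1]-c(d_1-d)\le k\rho+\rho^2/2 .$$
The leftmost expression is continuous and affine in $d_1$, so the bound extends to all $d_1\in\operatorname{cl}E_k$. Thus $\|z\|\le\kappa:=(k\rho+\rho^2/2)/r$.

The set $\pi R(W_0)\subset\operatorname{dom}S$ is therefore bounded. It is nonempty because $W_0\subset\operatorname{cl}\Delta$. Choose a slice of it of diameter less than $\varepsilon$, defined by $e^*$ and $\alpha$. Take $d_0\in W_0$ and $z_0\in R(d_0)$ with $\langle\pi z_0,e^*\rangle>\alpha$. Then take $t>0$ with $d_0+(0,te^*)\in W_0$.

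For $d=d_0+(0,te^*)+y\in W_0$ and $z\in R(d)$, inequality (6) gives
$$t\langle\pi z-\pi z_0,e^*\rangle\ge c\big((0,te^*)+y\big)-2\kappa\|y\|.$$
The right side tends to $0$ as $y\to0$. So for all sufficiently small $y$, every such $\pi z$ lies in the slice. This proves the claim.

Let $O_n$ be the union of all open $W'\subset U$ satisfying (7) with $\varepsilon=1/n$. By the claim, $G:=\bigcap_nO_n$ is a dense $G_\delta$ subset of $U$. Let $d\in G$. Choose $d_i\in\Delta$ with $d_i\to d$, and choose $(x_i,x_i^*)\in R(d_i)$. By (7), $(x_i)$ converges in norm to some $x$, and $(x_i^*)$ is bounded.

Let $x^*$ be a weak\* cluster point of $(x_i^*)$. The monotonicity inequalities pass to the limit along bounded norm$\times$weak\* convergent nets. By maximality of $S$ and $T$, we get $(x,x^*)\in P$ and $(x,x^*)-d\in Q$. Thus $x\in\pi R(d)$, and (7) shows that $\pi R(d)=\{x\}$.

Finally, let $a\in U$. The sets $G$ and $2a-G$ are both residual in a ball around $a$, so they meet. Hence $U\subset\frac12(\Delta+\Delta)\subset\operatorname{co}\Delta\subset\Omega$, which gives the last assertion. □

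The assumptions on the space in Theorems 5 and 8 are sharp in the following sense. By Lemma 3, the choice of representatives in $\Omega$ does not matter here.

**Theorem 9.** *Let $X$ be a Banach space.*

(a) *$X$ has the Radon–Nikodým property if and only if $(\operatorname{core}\Omega)\setminus\Delta$ is meagre in $Z$ for all $S,T\in\mathfrak M_D(X)$.*

(b) *$X$ is reflexive if and only if every nonempty closed convex $C\subset Z$ with $c=0$ on $\operatorname{bar}C$ equals $\Delta(S,T)$ for some $S,T\in\mathfrak M_D(X)$.*

**Proof.** The "only if" parts follow from Theorems 8 and 5.

(a) Suppose that $X$ fails the Radon–Nikodým property. This property is separably determined [3]. So there are $\varepsilon>0$ and a nonempty separable bounded closed convex set $K$ all of whose slices have diameter greater than $4\varepsilon$. Take $S=\partial\iota_K$ and $T=0$, represented by $\iota_K(x)+\sigma_K(x^*)$ and $\iota_{X\times\{0\}}$. Then
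$$\Omega=X\times\operatorname{dom}\sigma_K,\qquad\Delta=X\times\operatorname{Im}\partial\iota_K.\tag{8}$$
Here $\Omega=Z$, so it suffices to show that $\operatorname{Im}\partial\iota_K$ is meagre. This is the Bourgain–Stegall theorem [3, Th. 3.5.5], and we include the short argument.

Let $(x_n)$ be dense in $K$ and put $K_n:=K\cap(x_n+\varepsilon B_X)$. The closed sets $\{\sigma_{K_n}=\sigma_K\}$ cover $\operatorname{Im}\partial\iota_K$. Suppose that one of them contains a ball $x^*+\delta B_{X^*}$. For $x\in K$ and $\|e^*\|\le1$ we then have
$$\langle x,x^*+\delta e^*\rangle\le\sigma_{K_n}(x^*+\delta e^*)\le\sigma_K(x^*)+\delta\langle x_n,e^*\rangle+\delta\varepsilon .$$
So the slice $\{x\in K\mid\langle x,x^*\rangle>\sigma_K(x^*)-\delta\varepsilon\}$ lies in $x_n+2\varepsilon B_X$, a contradiction.

(b) Let $u^{**}\in X^{**}$, $H:=\ker u^{**}$ and $w:=(u^{**},0)$. The barrier cone of $X\times H$ is $\mathbb Rw$, on which $c$ vanishes. By hypothesis, $X\times H=\Delta(S,T)$ for some $S,T\in\mathfrak M_D(X)$.

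Take $f=\psi_S$ and $g=\psi_T$, and put $E:=\operatorname{dom}f^*+\operatorname{dom}\widehat g^{\,*}$. We have $f^*=c$ on $\operatorname{gph}S$ and $g^*=c$ on $\operatorname{gph}T$, so (1) gives $\Delta\subset E$. Applying (4) to $\pm w$ gives $E\subset X^{**}\times H$. The projection of $E$ onto $X^*$ is therefore $H$.

The domain of a conjugate function is a countable union of weak\* compact sets. Hence so are $E$ and $H$. By Baire's theorem, some weak\* compact subset of $H$ contains a norm ball of $H$. After translation and scaling, this shows that the weak\* closure of $H\cap B_{X^*}$ lies in $H$. Thus $H\cap B_{X^*}$ is weak\* closed. By the Banach–Dieudonné theorem $H$ is weak\* closed, which means that $u^{**}\in X$. □

In Theorem 8 the core cannot be replaced by the strong relative interior. Let $X=\ell_1$, which has the Radon–Nikodým property. Let $A:\ell_1\to c_0$ be a bounded linear surjection, and take $K:=A^{-1}(B_{c_0})$ in (8). Then $\Omega=X\times A^*(\ell_1)$ is a closed subspace. The norm-attaining functionals on $c_0$ are the finitely supported ones, so $\Delta=X\times A^*(c_{00})$ is a meagre subspace of $\Omega$.

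**Open problem.** Let $X$ be nonreflexive. Which closed convex sets are of the form $\operatorname{cl}\Delta(S,T)$ with $S,T\in\mathfrak M_D(X)$?

Lemma 2 gives a necessary condition. Theorem 9(b) shows that this condition does not guarantee $C=\Delta(S,T)$, but it does not decide the question for closures.
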